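# Almost sure synchronization of mean-field switching diffusions by a common control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $N$ linear switching diffusions that interact through their empirical mean, carry independent Brownian noises, and all receive the same control. We ask how fast this control can bring the particles together, almost surely. Let $\gamma_N$ be the optimal exponent, and let $\lambda$ be the top Lyapunov exponent of one uncoupled, uncontrolled particle. Assume that the Markov chain is irreducible and that the control matrices in the diffusion term have full row rank. If the matrices multiplying a particle's own state in the diffusion term are scalar and not all zero, then $\gamma_2=\gamma_3=-\infty$, $\gamma_4$ is finite, and $\gamma_N=\lambda$ for every $N\ge5$. For $N\ge5$ it is then optimal to cancel the noise of one designated particle. In dimension one, a gain bound $K$ gives decay rates of order $K^2$ for two particles and of order $K$ for three, with explicit leading constants. For general matrices we prove that $\gamma_N$ is finite for $N\ge4$ and tends to $\lambda$, and that it may stay strictly below $\lambda$. The exact value of $\gamma_4$ is left open.

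## 1. Introduction

Mean-field diffusions with regime switching describe large populations that share one Markov chain. Nguyen et al. [11] derived them from particle systems by a law of large numbers. Their infinite horizon linear-quadratic (LQ for short) control has been treated by Mei et al. [10] and, with a discount factor, by Ding et al. [4].

The optimal feedback in [4] depends on the individual state, so implementing it requires a separate input for each particle. The particle system displayed in [4, Remark 2.1], however, is written with a *single* control process, which enters the drift and the diffusion of every particle. This suggests a question: *how many particles can one control synchronize, and how fast?*

A common control cancels from the drift of any difference of two particles, so it can act on their dispersion only through the intensity of their noises. In mean square the best such action is immediate (Remark 2.2). Along sample paths the question is more delicate, because noise can stabilize; see Khasminskii [7] and Arnold et al. [2].

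Several lines of work are related. Common inputs are the subject of ensemble control (Qi et al. [14]) and broadcast control (Azuma et al. [3]). Pham [13] solved conditional mean-field LQ problems with controls adapted to the common noise, under a finite horizon expected cost. Consensus and synchronization under multiplicative noise were studied for prescribed protocols by Li et al. [9] and Russo and Shorten [16]. The closest optimality criterion is the logarithmic control capacity of Ranade and Sahai [15], which gives the best decay rate of one scalar discrete-time system with noisy actuation. To our knowledge, the best almost sure rate of a population under a common control has not been considered.

Our results are as follows. The chain is always irreducible, and all upper bounds assume that the control matrices $D(i)$ in the diffusion term have full row rank.

- Suppose that the state matrices in the diffusion term are scalar, $C(i)=c(i)\mathbf I_n$, which is automatic in dimension one. Then two particles can be synchronized at any exponential rate. Three can if and only if $c\not\equiv0$. In dimension one we also find the leading dependence of the rate on the gain (Theorem 4.1 and Corollary 4.2).
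- For scalar $C(i)$ and five or more particles, no common control beats the exponent $\lambda$ of a free particle, and a linear feedback attains it (Theorem 5.2). For four particles we obtain finite upper and lower bounds, but not the exact value.
- For general matrices, the optimal exponent is finite for $N\ge4$ and converges to $\lambda$ (Proposition 3.2 and Theorem 6.3). Under a further rank condition, these results give the corresponding thresholds for the discount factor in the realized cost (Corollary 7.1).

The change between three and four particles reflects the transience of Brownian motion in dimension $N-1\ge3$. Planar recurrence alone does not synchronize three particles; the control has to exploit the skewness of their configuration. The exact result for five particles rests on a Lyapunov function that is Euclidean except near configurations with a single outlier, where it has a conical point. Peres et al. [12] also deform a Euclidean Lyapunov function near exceptional directions, to prove transience of self-interacting walks.

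Section 2 formulates the problem and Section 3 collects basic estimates. Sections 4, 5 and 6 treat the three items above. Section 7 discusses the discount factor and two examples, and Section 8 concludes.

## 2. Problem formulation

Let $\alpha$ be an irreducible Markov chain on a finite set $\mathcal M$ with stationary distribution $\nu$, and write $\nu(f)=\sum_i\nu_if(i)$. Let $W^1,\dots,W^N$, $N\ge2$, be independent one-dimensional Brownian motions, independent of $\alpha$. We denote by $\mathcal F_t$ the augmented filtration of all these processes and by $\mathcal F^\alpha_t$ that of the chain. The argument $\alpha(t)$ of the coefficient matrices is suppressed. Consider the $\mathbb R^n$-valued particles

$$
dX^l=[AX^l+\widehat A\bar X+Bu]\,dt+[CX^l+\widehat C\bar X+Du]\,dW^l,\qquad X^l(0)=x^l,\quad\alpha(0)=i, \tag{1}
$$

where $\bar X=N^{-1}\sum_lX^l$. A *common control* is an $\mathbb R^k$-valued progressively measurable process $u$ with $E\int_0^T|u|^2dt<\infty$ for all $T$. It may depend on the past of all the particles.

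Let $Z^l=X^l-\bar X$. We call $|Z|=(\sum_l|Z^l|^2)^{1/2}$ the *dispersion*. The *optimal exponent* $\gamma_N$ is the infimum of the real $\gamma$ such that, for every initial pair $(x,i)$, some common control gives
$$\limsup_{t\to\infty}t^{-1}\log|Z(t)|\le\gamma\quad\text{a.s.}$$

Put $v=(C+\widehat C)\bar X+Du$. Then

$$
dZ^l=AZ^l\,dt+\sigma^l\,dW^l-\frac1N\sum_m\sigma^m\,dW^m,\qquad\sigma^l=CZ^l+v. \tag{2}
$$

A free particle has the fundamental matrix $d\Phi=A\Phi\,dt+C\Phi\,dW$, $\Phi(0)=\mathbf I_n$. We write $\Phi^l$ when $W=W^l$. By the multiplicative ergodic theorem [1], applied to $\Phi$ and to its inverse transpose, there are a constant $\lambda$ and a random unit vector $\eta$, measurable with respect to the path of $\Phi$, such that

$$
\lim_{t\to\infty}t^{-1}\log\|\Phi(t)\|=\lambda,\qquad\lim_{t\to\infty}t^{-1}\log|\Phi(t)^{-\top}\eta|=-\lambda\quad\text{a.s.} \tag{3}
$$

The following assumptions are used only where stated.

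**(A1)** Every $D(i)$ has rank $n$.

**(A2)** $C(i)=c(i)\mathbf I_n$ for real numbers $c(i)$.

Under (A1), let $D^\dagger$ be a right inverse of $D$. The choice $u=D^\dagger[v-(C+\widehat C)\bar X]$ realizes any progressively measurable $v$ that is square integrable on bounded intervals. We may then treat $v$ as the control.

**Remark 2.1.** In [4, Remark 2.1] all particles start from one point, and the own-state terms are printed with $X$, which we read as $X^l$. We allow distinct initial states. Under (A1), particles that start together can be kept together by taking $v=0$.

**Remark 2.2.** The matrix $\Sigma=\sum_lZ^l(Z^l)^\top$ has drift
$$A\Sigma+\Sigma A^\top+(1-N^{-1})C\Sigma C^\top+(N-1)vv^\top .$$
Hence $v=0$ minimizes $E|Z(t)|^2$ for all $t$ and $N$. The thresholds below are not visible in mean square.

## 3. Basic estimates for the dispersion

We begin with the candidate optimal control. It cancels the noise of the first particle.

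**Proposition 3.1.** *Under (A1), the feedback*
$$u^*=-D^\dagger(CX^1+\widehat C\bar X),\qquad\text{that is,}\qquad v=-CZ^1, \tag{4}$$
*gives $\limsup t^{-1}\log|Z(t)|\le\lambda$ a.s. Hence $\gamma_N\le\lambda$ for all $N$.*

*Proof.* We have $\sigma^1=0$ and $\sigma^l=C(X^l-X^1)$, so $X^l(t)-X^1(t)=\Phi^l(t)(x^l-x^1)$. ∎

For an arbitrary control and $Z(0)\ne0$, put $\theta^l=Z^l/|Z|$ and $y=v/|Z|$. Up to the first zero of $Z$, Itô's formula gives $d\log|Z|=b\,dt+dM$. Here $M$ is a continuous local martingale with $d\langle M\rangle=q\,dt$, and

$$
q=\sum_l\langle\theta^l,C\theta^l+y\rangle^2,\qquad
b=\sum_l\langle\theta^l,A\theta^l\rangle+\frac{N-1}{2N}\sum_l|C\theta^l|^2+\frac{N-1}2|y|^2-q. \tag{5}
$$

For $n=1$, with $m_j=\sum_l(\theta^l)^j$, this becomes

$$
b=A+\frac{N-3}2\,y^2-2Cm_3\,y+C^2\Big(\frac{N-1}{2N}-m_4\Big). \tag{6}
$$

We shall often use the following bound. If $M$ is a continuous local martingale starting at $0$, possibly on a stochastic interval, then for $a,\delta>0$

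$$
P\Big(\inf_t\,[M+\delta\langle M\rangle](t)<-a\Big)\le e^{-2\delta a}. \tag{7}
$$

This is the maximal inequality for the positive local martingale $\exp(-2\delta M-2\delta^2\langle M\rangle)$.

**Proposition 3.2.** *Let $N\ge4$, $Z(0)\ne0$ and $K_0=\max_i(\|A(i)\|+6\|C(i)\|^2)$. Under any common control, $Z$ a.s. never vanishes, and*
$$
\log\frac{|Z(t)|}{|Z(s)|}\ge-K_0(t-s)+\frac N{32}\int_s^t|y|^2\,dt'-\mathcal E_s,\qquad t\ge s, \tag{8}
$$
*where $\mathcal E_s\ge0$ and $P(\mathcal E_s>a\mid\mathcal F_s)\le e^{-a/5}$. In particular, $\gamma_N\ge-K_0$.*

*Proof.* We have $q\le(\|C\|+|y|)^2\le5\|C\|^2+\frac54|y|^2$. Since $\frac{N-1}2-\frac{11}8\ge\frac N{32}$ for $N\ge4$, formula (5) gives
$$b\ge-K_0+\frac N{32}|y|^2+\frac q{10}.$$
Applying (7) with $\delta=1/10$ from time $s$ proves (8) up to the first zero of $Z$. The case $s=0$ shows that there is no such zero. ∎

Under (A2), lower bounds reduce to a scalar problem. By the *reduced system* we mean (2) with $n=1$, $A=0$ and $C=c$.

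**Lemma 3.3.** *Assume (A2). Let $\dot\Psi=A\Psi$, $\Psi(0)=\mathbf I_n$, and let $\lambda_0,\eta_0$ be given by (3) for $\Psi$. Then $\lambda=\lambda_0-\frac12\nu(c^2)$. The processes $z^l=\langle\eta_0,\Psi^{-1}Z^l\rangle$ solve the reduced system in the filtration $\mathcal F_t\vee\mathcal F^\alpha_\infty$, and*
$$|Z(t)|\ge e^{\lambda_0t+o(t)}|z(t)|\quad\text{a.s.} \tag{9}$$

*Proof.* The first claim follows from $\Phi=\Psi\exp(\int c\,dW-\frac12\int c^2dt)$. The $W^l$ remain Brownian motions in the enlarged filtration, in which $\eta_0$ is known at time $0$. By (2), $z$ solves the reduced system with control $\langle\eta_0,\Psi^{-1}v\rangle$. Finally, $|z|\le|\Psi^{-\top}\eta_0|\,|Z|$. ∎

We call $x$ *generic* if $\langle\eta_0,x^l-x^m\rangle\ne0$ a.s. for some fixed pair $l,m$. By Fubini's theorem, Lebesgue almost every $x$ is generic. For $n=1$, every $x$ with $Z(0)\ne0$ is generic.

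## 4. Two and three particles

Define $\gamma_N(K)$ in the same way as $\gamma_N$, using only controls that satisfy the gain bound $|v|\le K|Z|$. For these controls $b$ and $q$ are bounded. Thus $Z$ does not reach zero, and $M(t)/t\to0$ a.s.

**Theorem 4.1.** *Let $n=1$ and assume (A1). Then*
$$\gamma_2(K)=\nu(A)-\tfrac14\nu(C^2)-\tfrac12K^2,$$
*and, as $K\to\infty$,*
$$\gamma_3(K)=-\frac4{\pi\sqrt6}\,\nu(|C|)\,K+O(1).$$

*Proof.* For $N=2$ we have $m_3=0$ and $m_4=\frac12$, so $b=A-\frac14C^2-\frac12y^2$. The feedback $v=\sqrt2KZ^1$ gives $|y|=K$ and minimizes $b$ at all times. The ergodic theorem for $\alpha$ yields the first formula.

For $N=3$, write $\theta^l=\sqrt{2/3}\cos(\phi-2\pi l/3)$. Then $m_3=6^{-1/2}\cos3\phi$. With $\mu=2/\sqrt6$, formula (6) reads
$$b=-\mu Cy\cos3\phi+O(1).$$
All $O(\cdot)$ bounds in this proof are uniform over $K\ge1$ and $|y|\le K$.

Let $e_l=\partial_\phi\theta^l$. Itô's formula in polar coordinates gives
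$$d\phi=\sum_le_l(C\theta^l+y)\,dW^l-\sum_le_l\theta^l(C\theta^l+y)^2\,dt.$$
Since $\sum_l e_l^2=1$ and $\sum_l e_l\theta^l=0$, the drift of $\phi$ is $O(K)$ and $d\langle\phi\rangle=(y^2+O(K))\,dt$.

The function $|\cos3\phi|$ has mean $2/\pi$, so there is a periodic $C^2$ function $g$ with $g''=2(|\cos3\phi|-2/\pi)$. Put
$$U=\log|Z|+\mu K^{-1}|C(\alpha)|\,g(\phi).$$
The difference $U-\log|Z|$ is bounded. The martingale part of $U$, including the compensated jumps of $\alpha$, is $o(t)$ a.s. Its drift is

$$
-\mu Cy\cos3\phi+\mu|C|K^{-1}y^2\big(|\cos3\phi|-2/\pi\big)+O(1). \tag{10}
$$

For $s=|y|/K$ and $h=|\cos3\phi|$, both in $[0,1]$, we have
$$-sh+s^2\Big(h-\frac2\pi\Big)+\frac2\pi=(1-s)\Big[\frac2\pi(1+s)-sh\Big]\ge0.$$
So (10) is at least $-\frac2\pi\mu|C|K+O(1)$. This proves the lower bound.

For the upper bound, take $v=\varepsilon(t)K\operatorname{sgn}(C)|Z|$. The sign $\varepsilon(t)=\pm1$ is chosen so that $\varepsilon\cos3\phi\ge0$ at time $0$, and it is reversed whenever $\varepsilon\cos3\phi$ reaches $-1/K$. Between reversals the equation has Lipschitz coefficients. The reversals do not accumulate, because $\phi$ has bounded coefficients and moves by a fixed amount between any two of them. At all times $\varepsilon\cos3\phi\ge|\cos3\phi|-2/K$. Hence (10) equals $-\frac2\pi\mu|C|K+O(1)$. ∎

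**Corollary 4.2.** *Assume (A1) and (A2), with $n$ arbitrary. Then $\gamma_2=-\infty$. Moreover, $\gamma_3=-\infty$ if $c\not\equiv0$, and $\gamma_3=\lambda$ if $c\equiv0$.*

*Proof.* Each coordinate of $\Psi^{-1}Z$ solves the reduced system, controlled by the same coordinate of $\Psi^{-1}v$. Apply the control of Theorem 4.1 to each coordinate. Then
$$|Z|+|v|\le(1+K)\|\Psi\|\,|\Psi^{-1}Z|,\qquad\|\Psi(t)\|\le e^{K_0t}.$$
If $N=2$, or if $N=3$ and $c\not\equiv0$, a large $K$ therefore makes $|Z|+|v|$ decay at any prescribed exponential rate.

Now let $N=3$, $c\equiv0$, and let $x$ be generic. By (6), $\log|z|$ is a continuous local martingale up to the first zero of $z$. It is a time-changed Brownian motion, so it cannot tend to $-\infty$ in finite or infinite time. Thus $\limsup t^{-1}\log|z(t)|\ge0$, and (9) gives $\gamma_3\ge\lambda_0=\lambda$. Proposition 3.1 gives the reverse inequality. ∎

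## 5. Optimality for five or more particles

We need an elementary fact. Four real numbers with $\sum\zeta_j=0$ and $\sum\zeta_j^2=1$ can be written as
$$\tfrac12(p_1+p_2+p_3,\ p_1-p_2-p_3,\ -p_1+p_2-p_3,\ -p_1-p_2+p_3)$$
with $p_1^2+p_2^2+p_3^2=1$. Therefore

$$
\Big|\sum_j\zeta_j^3\Big|=3|p_1p_2p_3|\le\frac1{\sqrt3},\qquad\sum_j\zeta_j^4=\frac14+\sum_{j<k}p_j^2p_k^2\le\frac7{12}. \tag{11}
$$

Consider the reduced system with $N=5$. We want a function comparable to $\log|Z|$ whose drift is at least $-c^2/2$ under every control. The function $\log|Z|$ itself fails when one particle is far from the other four, so we modify it there.

Let $\xi_l$ be $Z^l$ minus the mean of the other four particles. Let $\rho_l$ be the dispersion of those four about their own mean. Then $|Z|^2=\frac45\xi_l^2+\rho_l^2$ and $Z^l=\frac45\xi_l$. Define

$$
G=\frac{15}2|Z|^2-\frac12\sum_{l=1}^5\big[(2|\xi_l|-3\rho_l)^+\big]^2. \tag{12}
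$$

The open set $\mathcal O_l=\{2|\xi_l|>3\rho_l\}$ equals $\{(\theta^l)^2>18/35\}$. Since $18/35>1/2$, these five sets are disjoint. On $\mathcal O_l$ we have
$$G=4\xi_l^2+6|\xi_l|\rho_l+3\rho_l^2.$$
In particular, $3|Z|^2\le G\le\frac{15}2|Z|^2$ everywhere.

**Lemma 5.1.** *Consider the reduced system with $N=5$, $Z(0)\ne0$ and any control. Let $V=\frac12\log G$. Then $V+\frac12\int c^2dt$ is a continuous local submartingale, and $d\langle V\rangle\le\kappa(c^2+y^2)\,dt$ for an absolute constant $\kappa$.*

*Proof.* By Proposition 3.2, $Z$ never vanishes. The processes $|\xi_l|$ and $\rho_l$ are norms of continuous local martingales, hence continuous local submartingales. Itô's formula holds for the function $(s^+)^2$, with second derivative $2\cdot1_{\{s>0\}}$. So $G$ and $V$ are continuous semimartingales, and $d\langle G\rangle$ is at most a constant times $|Z|^2\sum_l(\sigma^l)^2dt$. This gives the bound on $d\langle V\rangle$. We examine the finite variation part of $V$ in three regions.

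*Step 1: outside all the sets $\mathcal O_l$.* Here $dV=d\log|Z|$, and $m_4\le\max_l(\theta^l)^2\le18/35$. The Cauchy–Schwarz inequality applied to $m_3=\sum_l\theta^l((\theta^l)^2-\frac15)$ gives $m_3^2\le m_4-\frac15$. By (6),
$$b=y^2-2cm_3y+c^2\big(\tfrac25-m_4\big)\ge c^2\big(\tfrac35-2m_4\big)\ge-\tfrac37c^2\ge-\tfrac12c^2.$$

*Step 2: in $\mathcal O_l$, with $\rho_l>0$.* We drop the index $l$. By symmetry and scaling, we may evaluate the drift $\beta$ of $V$ at $\rho=1$, $\xi>3/2$.

Let $\zeta_j$ be the deviations of the other four particles from their mean, and let $w$ be the mean of their diffusion coefficients. The five diffusion coefficients are then $c\xi+w$ and $c\zeta_j+w$. Since $c^2+2\beta$ is a quadratic form in $(c,w)$, it suffices to prove that it is nonnegative for $c=1$.

Put $\mu_k=\sum_j\zeta_j^k$. Direct computation gives
$$
\frac{d\langle\xi\rangle}{dt}=(\xi+w)^2+\frac{1+4w^2}{16},\qquad
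\frac{d\langle\xi,\rho\rangle}{dt}=-\frac{2w+\mu_3}4,\qquad
\frac{d\langle\rho\rangle}{dt}=w^2+2\mu_3w+\mu_4.
$$
The process $\xi$ has no drift, and twice the drift of $\rho$ is $3w^2+\frac34-d\langle\rho\rangle/dt$. With $G=4\xi^2+6\xi+3$, the derivatives of $V$ are
$$
\begin{aligned}
G^2V_{\xi\xi}&=-(16\xi^2+24\xi+6),&G^2V_{\xi\rho}&=-(12\xi^2+24\xi+9),\\
G^2V_{\rho\rho}&=-(6\xi^2+18\xi+9),&G^2V_\rho&=12\xi^3+30\xi^2+27\xi+9.
\end{aligned}
$$
Let $\Gamma=G^2(V_\rho-V_{\rho\rho})=12\xi^3+36\xi^2+45\xi+18$. Itô's formula yields
$$
\begin{aligned}
G^2(1+2\beta)={}&\big(24\xi^3+34\xi^2+6\xi+\tfrac32\big)w^2-\big(32\xi^3+36\xi^2-12\xi-9+2\mu_3\Gamma\big)w\\
&+33\xi^3+\tfrac{151}2\xi^2+\tfrac{219}4\xi+\tfrac{123}8+\mu_3\big(6\xi^2+12\xi+\tfrac92\big)-\mu_4\Gamma.
\end{aligned}
$$
Use $\mu_4\le7/12$ from (11), and substitute $\xi=(3+p)/2$ with $p>0$. We obtain
$$G^2(1+2\beta)\ge F_0+pF_1+p^2F_2+p^3F_3,$$
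where
$$
\begin{aligned}
F_0&=168w^2-(162+414\mu_3)w+258+36\mu_3,\\
F_1&=135w^2-(156+234\mu_3)w+\tfrac{735}4+15\mu_3,\\
F_2&=\tfrac{71}2w^2-(45+45\mu_3)w+\tfrac{343}8+\tfrac32\mu_3,\\
F_3&=3w^2-(4+3\mu_3)w+\tfrac{13}4.
\end{aligned}
$$
Each $F_j$ is affine in $\mu_3$, and $|\mu_3|<3/5$ by (11). So it is enough to check positivity at $\mu_3=\pm3/5$. At $\mu_3=3/5$ the four discriminants are negative:
$$
\begin{aligned}
410.4^2&<672\cdot279.6,&296.4^2&<540\cdot192.75,\\
72^2&<142\cdot43.775,&5.8^2&<39.
\end{aligned}
$$
At $\mu_3=-3/5$ the coefficients of $w$ have absolute values $86.4$, $15.6$, $18$ and $2.2$. Each is smaller than both of the other coefficients of its polynomial. Hence every $F_j$ is positive, and $\beta\ge-c^2/2$.

*Step 3: in $\mathcal O_l$, with $\rho_l=0$.* By the occupation times formula, neither $d\langle\rho\rangle$ nor any $d\langle\zeta_j\rangle$ charges this set of times. On this set $\sum_jd\langle\zeta_j\rangle=3w^2dt$. So $w=0$ almost everywhere on it, and $d\langle\xi\rangle=c^2\xi^2dt$.

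At $\rho=0$ we have $V_{\xi\xi}=-\xi^{-2}$ and $V_\rho>0$. The finite variation part of $\rho$ is increasing. Therefore the finite variation part of $V$ is again at least $-\frac12c^2dt$. ∎

**Theorem 5.2.** *Assume (A2), and let $x$ be generic. Under every common control, almost surely,*
$$
\liminf_{t\to\infty}\frac1t\log|Z(t)|\ge
\begin{cases}\lambda,&N\ge5,\\ \lambda-\frac38\nu(c^2),&N=4.\end{cases}
$$
*If (A1) also holds, then $\gamma_N=\lambda$ for all $N\ge5$, and the feedback (4) attains this value. In that case $\lambda-\frac38\nu(c^2)\le\gamma_4\le\lambda$.*

*Proof.* By Lemma 3.3, it suffices to prove the lower bounds $-\frac12\nu(c^2)$ and $-\frac78\nu(c^2)$ for the reduced system.

Let $N\ge5$. Choose five particles, two of which start at different points. Recentred at their own mean, they solve the reduced system with $N=5$, and their dispersion is at most that of the whole population. So we may take $N=5$.

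For $0<\epsilon<1$, put $V_\epsilon=(1-\epsilon)V+\epsilon\log|Z|$. By (6), $b\ge\frac12y^2-3c^2$. By Lemma 5.1, there is $\delta>0$ such that the finite variation part of $V_\epsilon$ is at least
$$\Big[-\big(\tfrac12+3\epsilon\big)c^2+\tfrac\epsilon2y^2\Big]dt\ \ge\ -\big(\tfrac12+4\epsilon\big)c^2\,dt+\delta\,d\langle V_\epsilon\rangle.$$
By (7), $V_\epsilon+(\frac12+4\epsilon)\int c^2dt$ is a.s. bounded below. The difference $V_\epsilon-\log|Z|$ is bounded. Dividing by $t$, and letting $t\to\infty$ and then $\epsilon\to0$, gives the first bound.

For $N=4$ and $0<\epsilon<\frac12$, formulas (6) and (11) give
$$b=\tfrac12y^2-2cm_3y+c^2\big(\tfrac38-m_4\big)\ge\epsilon y^2-c^2\Big(\frac2{3(1-2\epsilon)}+\frac5{24}\Big).$$
Since $q\le2(c^2+y^2)$ and $\frac23+\frac5{24}=\frac78$, the same use of (7) gives the second bound.

The upper bounds are Proposition 3.1. ∎

**Remark 5.3.** The proof takes place in the filtration $\mathcal F_t\vee\mathcal F^\alpha_\infty$. So these lower bounds hold even for a controller who knows the entire future of the Markov chain.

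## 6. Large populations with general coefficients

We now drop (A2). Let
$$\ell(T)=\inf_{i\in\mathcal M,\ |z|=1}E_i\log|\Phi(T)z|,$$
where the subscript indicates $\alpha(0)=i$. The first lemma adapts an argument of Furstenberg and Kifer [5] and Hennion [6].

**Lemma 6.1.** *There is a subspace $\mathcal V\subsetneq\mathbb R^n$, invariant under all $A(i)$ and $C(i)$, such that the free equation induced on $\mathbb R^n/\mathcal V$ satisfies $\liminf_{T\to\infty}\ell(T)/T\ge\lambda$.*

*Proof.* Among the proper invariant subspaces whose quotient has top exponent $\lambda$, choose $\mathcal V$ of maximal dimension. The zero subspace is one candidate. Pass to the quotient, and suppose that the claim fails.

The direction of $\Phi(t)z$, together with $\alpha(t)$, is a Feller process on a compact space. Moreover, $\log|\Phi(t)z|$ is the time integral of a continuous function $f$ of this process, plus a martingale with bracket $O(t)$. The Krylov–Bogolyubov argument gives an invariant probability under which $f$ has mean less than $\lambda$, and hence an ergodic one. By Birkhoff's theorem, some $z\ne0$ has exponent $\lambda'<\lambda$ almost surely for some initial regime.

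Let $\mathcal V_j$ be the subspace of vectors whose upper exponent is at most $\lambda'$, $P_j$-a.s. The Markov property gives $\Phi(t)\mathcal V_j\subset\mathcal V_{\alpha(t)}$, $P_j$-a.s. For any $k$, the event $\{\alpha(t)=k\}$ has positive probability, and conditionally on it $\Phi(t)$ tends to the identity in probability as $t\downarrow0$. So $\mathcal V_j\subset\mathcal V_k$, and all these spaces equal one nonzero proper subspace $\mathcal V'$. Since $\Phi(t)$ preserves $\mathcal V'$, projecting its equation onto $(\mathcal V')^\perp$ shows that every $A(j)$ and $C(j)$ preserves $\mathcal V'$.

Take $\eta$ as in (3). For $z\in\mathcal V'$ we have $\langle\eta,z\rangle=\langle\Phi^{-\top}\eta,\Phi z\rangle\to0$. Thus $\eta$ and $\Phi^{-\top}\eta$ are orthogonal to $\mathcal V'$, and
$$1=\langle\Phi^{-\top}\eta,\Phi\eta\rangle\le|\Phi^{-\top}\eta|\operatorname{dist}(\Phi\eta,\mathcal V').$$
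So the quotient by $\mathcal V'$ still has top exponent $\lambda$. This contradicts maximality. ∎

The next lemma is the main step. A strong control increases the dispersion, by (8). A weak control adds a perturbation that is almost orthogonal to the free motion.

**Lemma 6.2.** *For $T,\epsilon>0$ there are $L$ and $N_0\ge4$ such that, for $N\ge N_0$, every solution of (2) with $|Z(0)|=1$ satisfies*
$$E\big[\log|Z(T)|\wedge L\big]\ge\ell(T)-\epsilon.$$

*Proof.* Constants $\kappa$ below do not depend on $N$, the initial pair or the control. Put
$$Y^l=\Phi^lZ^l(0),\qquad\Delta=\log|Z(T)|,\qquad\Delta^0=\log|Y(T)|.$$
Concavity of the logarithm, with weights $|Z^l(0)|^2$, gives $E\Delta^0\ge\ell(T)$. The drift and the bracket density of $\log|Y|$ are bounded uniformly in $N$, so $E(\Delta^0)^2\le\kappa$. We can therefore fix $L>0$ such that $E[\Delta^0\wedge L]\ge\ell(T)-\epsilon/2$ in all cases.

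By (8), $\Delta\wedge L$ is also bounded in $L^2$. It remains to show that $(\Delta^0\wedge L-\Delta\wedge L)^+\to0$ in probability as $N\to\infty$, uniformly over initial pairs and controls.

Let $\tau$ be the first time at which $N\int_0^t|y|^2ds$ reaches a level $a$. By (8), $P(\tau\le T,\ \Delta<L)$ is uniformly small when $a$ is large. Fix such an $a$, on which $\kappa$ may now depend. On $\{\tau>T\}$ nothing changes if $v$ is replaced by $v1_{[0,\tau]}$. So we may assume that $N\int_0^T|y|^2dt\le a$.

Then $\int_0^T(|b|+q)\,dt\le\kappa$ by (5), and hence $E\sup_{t\le T}|Z|^4\le\kappa$. It follows that

$$
E\Big(\int_0^T|v|^2dt\Big)^2\le\frac\kappa{N^2},\qquad E\int_0^T\sum_l|\sigma^l|^2dt\le\kappa. \tag{13}
$$

Write $Z^l=Y^l+H^l+J^l$, where $H^l(0)=J^l(0)=0$ and
$$
\begin{aligned}
dH^l&=AH^l\,dt+(CH^l+v)\,dW^l,\\
dJ^l&=AJ^l\,dt+CJ^l\,dW^l-\frac1N\sum_m\sigma^m\,dW^m.
\end{aligned}
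$$
Standard moment estimates for linear equations [8] and (13) give
$$E\sup_{t\le T}|Y^l|^4\le\kappa|Z^l(0)|^4,\qquad E\sup_{t\le T}|H^l|^4\le\frac\kappa{N^2},\qquad E|J^l(T)|^2\le\frac\kappa{N^2}.$$
The sum $S=\sum_lY^l$ starts at zero and satisfies $dS=AS\,dt+\sum_lCY^l\,dW^l$. Hence $E|S(t)|^2\le\kappa$ on $[0,T]$.

Now consider $\Theta=\sum_lH^l(Y^l)^\top$. It satisfies
$$
\begin{aligned}
d\Theta={}&\big[A\Theta+\Theta A^\top+C\Theta C^\top+v(CS)^\top\big]dt\\
&+\sum_l\big[(CH^l+v)(Y^l)^\top+H^l(CY^l)^\top\big]dW^l.
\end{aligned}
$$
By the Cauchy–Schwarz inequality and $\sum_l|Z^l(0)|^2=1$,
$$E\int_0^T|v||S|\,dt\le\frac\kappa{\sqrt N},\qquad E\int_0^T\sum_l\big(|H^l|^2+|v|^2\big)|Y^l|^2dt\le\frac\kappa N.$$
Gronwall's inequality gives $E|\Theta(T)|\le\kappa/\sqrt N$. Since $|Y+H|^2\ge|Y|^2+2\operatorname{tr}\Theta$, we obtain
$$|Z(T)|\ge|Y(T)|-\sqrt{2|\operatorname{tr}\Theta(T)|}-|J(T)|.$$
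The last two terms tend to zero in probability, uniformly. The laws of $\Delta^0=\log|Y(T)|$ are tight, so the required convergence follows. ∎

**Theorem 6.3.** *Let the coefficient matrices be arbitrary, and let $\mathcal V$ be as in Lemma 6.1. For every $\epsilon>0$ there is $N_0$ with the following property. If $N\ge N_0$ and some difference $x^l-x^m$ lies outside $\mathcal V$, then every common control satisfies*
$$\liminf_{t\to\infty}t^{-1}\log|Z(t)|\ge\lambda-\epsilon\quad\text{a.s.}$$
*In particular, $\gamma_N\to\lambda$ under (A1).*

*Proof.* The images of the $Z^l$ in $\mathbb R^n/\mathcal V$ solve an equation of the form (2). They are not all zero at time $0$, and their dispersion is at most $|Z|$. So we may work in the quotient.

Choose $T$ with $\ell(T)>(\lambda-\epsilon)T$. Apply Lemma 6.2 conditionally on $\mathcal F_{kT}$. For suitable $L$ and all large $N$, the variables
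$$\Delta_k=\log\frac{|Z((k+1)T)|}{|Z(kT)|}\wedge L$$
satisfy $E[\Delta_k\mid\mathcal F_{kT}]\ge(\lambda-\epsilon)T$. They are bounded in $L^2$ by (8). The strong law for martingale differences proves the claim along the times $kT$.

By the Borel–Cantelli lemma, $\mathcal E_{kT}=o(k)$ a.s., so (8) extends the claim to all times. The last assertion follows from Proposition 3.1. ∎

## 7. The discount factor and examples

Let $Q(i)>0$, $\widehat Q(i)\ge0$ and $R(i)>0$. The realized population version of the cost in [4] is
$$
\mathcal J_N=\frac12\int_0^\infty e^{-rt}\Big[\frac1N\sum_l\langle QX^l,X^l\rangle+\langle\widehat Q\bar X,\bar X\rangle+\langle Ru,u\rangle\Big]dt.
$$
Let $r_N$ be the infimum of the real $r$ such that, from every initial pair, some common control makes $\mathcal J_N$ finite almost surely. Its expectation is not required to be finite.

**Corollary 7.1.** *Suppose that every stacked matrix $\binom{B(i)}{D(i)}$ has rank $2n$. Then $r_N\to2\lambda$. If in addition (A2) holds with $c\not\equiv0$, then $r_2=r_3=-\infty$ and $r_N=2\lambda$ for all $N\ge5$.*

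*Proof.* Since $\sum_l|X^l|^2\ge|Z|^2$, the lower bounds follow from Theorems 5.2 and 6.3.

For the upper bounds, Proposition 3.1 provides a process $v$ with $|Z|+|v|=O(e^{\gamma t})$ a.s. for any $\gamma>\lambda$. For two or three particles under the additional assumptions, the proof of Corollary 4.2 provides one for any real $\gamma$. Given $r>2\gamma$, choose $\beta\in(\gamma,r/2)$. By the rank condition there is a control $u$, linear in $(\bar X,v)$, with
$$(A+\widehat A)\bar X+Bu=\beta\bar X,\qquad(C+\widehat C)\bar X+Du=v.$$
Then $e^{-\beta t}\bar X$ is a continuous local martingale with a.s. finite total bracket, so it is a.s. bounded. All states and the control are therefore $O(e^{\beta t})$, and $\mathcal J_N<\infty$ a.s. ∎

**Example 7.2.** The four-regime model of [4, Section 7] has $n=1$, $A=(1,1,-1,-1)$, $C\equiv\frac12$ and $D(i)\ne0$. Its generator is symmetric, so $\nu$ is uniform and $\lambda=-\frac18$. Theorems 4.1 and 5.2 give the following exponents.

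| Number of particles | Optimal exponent |
|---|---|
| $2$, with gain bound $K$ | $-\frac1{16}-\frac12K^2$ |
| $3$, with gain bound $K$ | $-\frac2{\pi\sqrt6}K+O(1)$ |
| $4$, with no gain bound | between $-\frac7{32}$ and $-\frac18$ |
| $5$ or more, with no gain bound | $-\frac18$ |

If every $A(i)$ is increased by more than $\frac18$, three particles can still be synchronized at any rate. Five particles that do not start together then disperse exponentially under every common control.

**Example 7.3.** Assumption (A2) cannot be removed from Theorem 5.2. Take $n=2$, $A=0$, $D=\mathbf I_2$, and let $C$ be the rotation by a right angle. Then $|\Phi(t)z|=e^{t/2}|z|$, so $\lambda=\frac12$.

In (5) we have $q\le|y|^2$, and hence $b\ge\frac{N-1}{2N}+\frac12q$ for $N\ge4$. The choice $v=0$ gives $q=0$ and equality. By (7),
$$\gamma_N=\lambda-\frac1{2N},\qquad N\ge4.$$

## 8. Concluding remarks

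We have studied the almost sure rate at which one control can synchronize a mean-field population of switching diffusions. Under (A1), the findings are these:

- With scalar matrices $C(i)$, not all zero, arbitrary rates are possible exactly for $N\le3$.
- With scalar matrices $C(i)$ and $N\ge5$, cancelling the noise of one particle is optimal.
- With general matrices, the same feedback is asymptotically optimal as $N\to\infty$.

Two questions remain open. The first is whether $\gamma_4=\lambda$ under (A1) and (A2); we have proved this only up to the gap $\frac38\nu(c^2)$. The second is to identify the nonscalar matrices $C(i)$ for which $\gamma_N=\lambda$ from some finite population size on. Example 7.3 shows that some condition is needed.
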